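# A short proof that the expression DAG determines the formulation group

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Liberti states that the formulation group of a Mixed-Integer Nonlinear Program is obtained by restricting the automorphisms of its coloured expression DAG to the variable nodes. Functions are given here as expression trees, and are compared up to the order of the arguments of commutative operators. We derive the theorem from one identity, read first from the leaves upwards and then from the root downwards. Two definitions in the 2008 preprint must be amended, as examples show: the group must respect variable bounds, and the DAG must record the positions and multiplicities of leaf arguments. The proof also counts the automorphisms of the DAG. We end with a short derivation of the formulation group of the Kissing Number Problem.

## 1 Introduction

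Let $P$ be a Mixed-Integer Nonlinear Program (MINLP)

$$\min\{f(x)\mid g(x)\le b,\ \ x\in[x^L,x^U],\ \ \forall j\in Z\ \ x_j\in\mathbb Z\},\tag{1}$$

with $n$ variables and $m$ constraints, where $f,g_1,\dots,g_m$ are given as expression trees. Symmetries of $P$ cause Branch-and-Bound to repeat work, so one would like to find them beforehand. Liberti [7] considers the *formulation group* $G_P$ of the variable permutations that leave the written problem unchanged. He computes it from a coloured Directed Acyclic Graph (DAG), in which the expression trees share their variable leaves. The main theorem behind this method [7, Thm. 6.4] is

$$\operatorname{Im}\varphi=G_P,$$

where $\varphi$ restricts the automorphisms of the DAG to the variable nodes.

The proof in [7] passes through a case analysis on cycle decompositions (Thm. 6.1 there), a lemma and a corollary. The two inclusions are then read off the definitions, and the automorphism that should extend a given $\pi\in G_P$ is not constructed.

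We dispense with these preliminaries and prove both inclusions in full. Let $t(v)$ be the subexpression at node $v$, with the order of commutative arguments forgotten. The whole argument concerns the identity

$$t(\gamma(v))=\pi\,t(v).$$

Given an automorphism $\gamma$, the identity propagates up from the variables. Given $\pi\in G_P$, it propagates down from the root and defines $\gamma$ along the way.

Taken literally, the statement printed in [7] is false, for two reasons that are easily repaired. The group defined there ignores variable bounds, and the graph forgets where, and how often, a leaf occurs in an argument list. We make both repairs and place no restriction on the problem or on its operators. The repairs affect the definitions only.

Sect. 2 fixes notation and Sect. 3 reviews earlier work. Sects. 4 and 5 define the group and the DAG. Sect. 6 contains the proof, followed by the comparison with the printed statement. Sect. 7 treats the Kissing Number Problem, and Sect. 8 concludes.

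## 2 Notation

We write $S_n$ for the symmetric group on $\{1,\dots,n\}$ and $\{\!\{\dots\}\!\}$ for a finite multiset. For an expression $h(x)$ and $\pi\in S_n$, the expression $h(x\pi)$ is obtained by replacing each $x_j$ with $x_{\pi(j)}$. The *type* of $x_j$ consists of its bounds $x_j^L,x_j^U$ and of whether $j\in Z$.

## 3 Literature review

Earlier work falls into two groups: (a) symmetry detection by graph automorphisms; (b) comparison of trees, terms and circuits.

In group (a), Ramani and Markov [10] and Puget [9] used graphs of expressions to detect symmetries of constraint programs. The construction for MINLPs and the theorem proved below are Liberti's [7, 8]. Our numbered references and our corrections concern the preprint [7]. Kouyialis and Misener [6, Sect. 4.3] summarize the results of Ramani and Markov and of Liberti. Bödi, Herr and Joswig [4, Sect. 6] treat integer linear programs. Hojny [5] develops a framework that includes reflections, and his Thm. 4.2 gives the direction from automorphisms to symmetries. He also notes that noncommutative operators call for labelled arcs, a device we adopt.

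In group (b), describing a node by the multiset of its children's descriptions is the idea of the classical tree isomorphism test [1]. Basin [3] relates equality of terms with commutative operators and binders to graph isomorphism. Our upward induction is of a kind that is standard for symmetric circuits, see [2, Sect. 4.1].

We claim none of these ingredients as new. The contribution is their arrangement into a short and complete proof, which invokes none of the results above.

## 4 The group of a formulation

Let $\equiv$ be the equality test for expressions described in Sect. 5.1.

**4.1 Definition**
*The formulation group $G_P$ consists of the $\pi\in S_n$ that preserve the types of the variables and satisfy*

$$f(x\pi)\equiv f(x)\quad\wedge\quad\exists\sigma\in S_m\ \forall i\le m\ \ \big(g_i(x\pi)\equiv g_{\sigma(i)}(x)\ \wedge\ b_i=b_{\sigma(i)}\big).\tag{2}$$

This is [7, Eq. (6)], with the bounds included in the type.

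## 5 Representing the formulation

### 5.1 Expression trees

A node of an expression tree is either a variable or an operator with a list of arguments. Constants count as operators without arguments. The arc from an operator to its $i$-th argument carries a *tag*, equal to $i$ if the operator is noncommutative and to $1$ otherwise. Any algebraic simplification is carried out before the trees are handed to us.

The oracle of [7, Sect. 5.1] sorts the arguments of commutative operators and compares the resulting trees node by node. We understand that operator names are compared, that ties in the sorting are broken recursively, and that trees are sorted again after renaming. Two sorted lists agree exactly when one is a rearrangement of the other, so the oracle decides the following relation.

**5.1 Definition**
*We have $h\equiv h'$ if $h,h'$ are the same variable, or if they have the same root operator and their arguments can be matched one-to-one so that matched arguments have equal tags and are related by $\equiv$.*

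### 5.2 Expression DAGs

Take disjoint trees for $f,g_1,\dots,g_m$. Add a node $r$, with an arc tagged "min" to the root of $f$ and an arc tagged $b_i$ to the root of each $g_i$. For each $j\le n$, merge all leaves $x_j$ into a single node $j$, keeping parallel arcs. This node is isolated if $x_j$ does not occur. The result is the DAG $D_P$, with node set $V$. Every node other than $r$ and the variables has exactly one incoming arc, and is a descendant of $r$.

The *label* $\lambda(v)$ is the type of a variable, the name of an operator, the value of a constant, or a special symbol for $r$. Labels of different kinds are distinct. Let $A(v)$ be the multiset of pairs $(o,w)$, one for each arc from $v$ to $w$ with tag $o$. The automorphism group $G^{\mathrm{DAG}}(P)$ consists of the permutations $\gamma$ of $V$ such that, for all $v\in V$,

$$\lambda(\gamma(v))=\lambda(v),\qquad A(\gamma(v))=\{\!\{(o,\gamma(w))\mid (o,w)\in A(v)\}\!\}.\tag{3}$$

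The *term* of a node, in a tree or in $D_P$, is defined recursively. A node for the variable $x_j$ has term $x_j$, and any other node has term

$$t(v)=\Big(\lambda(v),\ \{\!\{(o,t(w))\mid (o,w)\in A(v)\}\!\}\Big).\tag{4}$$

Merging variable leaves does not change any term. We write $\pi\,t(v)$ for $t(v)$ with each $x_j$ replaced by $x_{\pi(j)}$.

**5.2 Lemma**
*A permutation $\pi\in S_n$ lies in $G_P$ if and only if it preserves types and $\pi\,t(r)=t(r)$.*

*Proof.* Two multisets are equal when their elements can be matched in equal pairs. Hence, by induction on depth, two trees are related by $\equiv$ exactly when their roots have the same term. Likewise, $\pi\,t(r)=t(r)$ says that the arcs leaving $r$ can be permuted, preserving tags, so that $\pi$ carries the term at the head of each arc to the term at the head of its image. For the arc tagged "min" this means $f(x\pi)\equiv f(x)$. On the other arcs the permutation is the $\sigma$ of (2). □

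## 6 Computation of the formulation group

### 6.1 From automorphisms to permutations and back

Since automorphisms preserve labels, they fix $r$ and permute the variable nodes. Restriction to these nodes is therefore a homomorphism $\varphi:G^{\mathrm{DAG}}(P)\to S_n$.

**6.1 Theorem**
*For every problem (1), with the definitions of Sects. 4 and 5, $\operatorname{Im}\varphi=G_P$.*

*Proof.* Both inclusions rest on the identity

$$t(\gamma(v))=\pi\,t(v).\tag{5}$$

($\subseteq$) Let $\gamma\in G^{\mathrm{DAG}}(P)$ and $\pi=\varphi(\gamma)$. Then $\pi$ preserves types, and (5) holds at the variable nodes. If (5) holds at all children of a non-variable node $v$, then (3) and (4) give

$$t(\gamma(v))=\Big(\lambda(v),\ \{\!\{(o,t(\gamma(w)))\mid (o,w)\in A(v)\}\!\}\Big)=\pi\,t(v).$$

As $D_P$ is acyclic, (5) holds everywhere. At $r$ it reads $t(r)=\pi\,t(r)$, so $\pi\in G_P$ by Lemma 5.2.

($\supseteq$) Let $\pi\in G_P$. Set $\gamma(j)=\pi(j)$ for $j\le n$, and $\gamma(r)=r$. Then (3) and (5) hold at the variable nodes, and (5) holds at $r$ by Lemma 5.2. We extend $\gamma$ downwards from $r$.

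Suppose $\gamma(v)$ has been defined for a non-variable node $v$, and satisfies (5). By (4), the nodes $v$ and $\gamma(v)$ have the same label, and there is a tag-preserving bijection $(v,w)\mapsto(\gamma(v),w')$ between their outgoing arcs with $t(w')=\pi\,t(w)$. Set $\gamma(w)=w'$. No conflict arises:

- if $w$ is a variable node $j$, then $t(w')=x_{\pi(j)}$ forces $w'=\pi(j)$;
- otherwise $(v,w)$ is the only arc entering $w$.

Now (3) holds at $v$ and (5) holds at its children, so the process continues until it defines a map $\gamma:V\to V$ satisfying (3).

The image of $\gamma$ contains $r$ and all variable nodes, and by (3) it contains the children of each of its nodes. It is thus all of the finite set $V$. Hence $\gamma$ is an automorphism, and $\varphi(\gamma)=\pi$. □

In particular, the restrictions of any generators of $G^{\mathrm{DAG}}(P)$ generate $G_P$.

### 6.2 Counting the extensions

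Call two non-variable nodes *twins* if they have the same parent, incoming tag and term. Duplicate constraints are an example. Let $C_1,\dots,C_s$ be the twin classes.

**6.2 Corollary**
*$|G^{\mathrm{DAG}}(P)|=|G_P|\prod_{k\le s}|C_k|!$, and $G^{\mathrm{DAG}}(P)\cong\operatorname{Ker}\varphi\rtimes G_P$.*

*Proof.* Every automorphism extending $\pi$ satisfies (5), so it is one of the maps built in the second half of the proof above. The only freedom in that construction is a bijection from each twin class onto a class determined by the image of its parent. Thus each $\pi\in G_P$ has $\prod_k|C_k|!$ extensions.

Now order the nodes arbitrarily. Automorphisms map twin classes onto twin classes, so those that are increasing on every class form a subgroup. This subgroup contains exactly one extension of each $\pi\in G_P$, and is therefore a complement to $\operatorname{Ker}\varphi$. □

### 6.3 Comparison with the printed statement

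The DAG of [7, Sect. 6.1] has no node $r$, no tags and no parallel arcs. Its roots are operators, coloured by optimization direction or right-hand side. Operator nodes are coloured by name, level and position as an argument, but leaves carry no position. We take two nodes to have the same colour when all their attributes agree. The following example shows the need for each of our two repairs.

**6.3 Example**
*(a) Minimize $x_1+x_2$ over $[0,1]\times[1,2]$. The transposition $(1,2)$ satisfies [7, Eq. (6)], which does not mention bounds, but the two variable nodes have different colours. This transposition also sends the optimum to an infeasible point, so it should not be in $G_P$.*

*(b) Minimize $x_1/x_2$ over $[1,2]^2$. The DAG of [7] is a root with two leaves of the same colour. Exchanging them is an automorphism, although $x_2/x_1\not\equiv x_1/x_2$. An unsimplified product $x_1x_1x_2$ fails in the same way if parallel arcs are merged.*

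Apart from these repairs, Thm. 6.1 is the theorem of [7]. To see this, suppose that no root and no argument of a noncommutative operator is a leaf, and that no variable occurs twice in one argument list. Then every arc into a leaf is single and has tag $1$. Every other tag can be stored as a colour on the head of its arc. Levels are preserved automatically, because automorphisms fix $r$. Deleting $r$ therefore identifies $G^{\mathrm{DAG}}(P)$ with the group of the vertex-coloured DAG of [7].

Any problem can be put in this form, without changing $G_P$, by inserting a unary identity operator above every leaf occurrence.

The usual variants need no further argument. Other constraint senses, or several objectives, only change the tags of the arcs leaving $r$. If equal constants share a node, that node can be treated as a variable with a type of its own.

## 7 Application to the Kissing Number Problem

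For $N,D\ge2$, let $Q$ be the formulation of [7, Sect. 9], with each sum and each product represented by one commutative operator. It maximizes $\alpha\in[0,1]$ over the matrices $x\in[-2,2]^{N\times D}$ subject to

$$\forall i\le N\quad\sum_{k\le D}x_{ik}^2=4,\qquad\qquad\forall i<j\le N\quad 2\alpha+\sum_{k\le D}x_{ik}x_{jk}\le4.$$

Its group was determined in [7, Thm. 9.2]. The following proof needs neither generators nor a decomposition into transpositions.

**7.1 Theorem**
*$G_Q\cong S_D\times S_N$.*

*Proof.* Permutations of the rows and of the columns of $x$ preserve the types, the objective and both families of constraints. They form a subgroup of $G_Q$ isomorphic to $S_D\times S_N$.

Conversely, let $\pi\in G_Q$. It fixes $\alpha$, which is the objective. It permutes the equations, whose variable sets are the rows of $x$, so it acts on the rows by some $\rho\in S_N$. It permutes the inequalities, and hence the products $x_{ik}x_{jk}$ in them. Two distinct entries of $x$ form such a product exactly when they lie in the same column, so $\pi$ acts on the columns by some $\tau\in S_D$. Since a row and a column meet in one entry, $\pi$ sends $x_{ik}$ to $x_{\rho(i)\tau(k)}$. □

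## 8 Conclusion

Once bounds and leaf arguments are recorded, both inclusions in Liberti's theorem follow from identity (5). The inclusion $\operatorname{Im}\varphi\subseteq G_P$ uses only that the graph is acyclic. The reverse inclusion uses that no node other than a variable is shared, so that choices made in different branches never conflict. As in [7], the result concerns the formulation as written: symmetries that appear only after algebraic rewriting must be exposed before the DAG is built.
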